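# ADMM without a Sharpness Assumption: Adaptive Penalization with a Randomly Perturbed Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

For the convex problem $\min_x f(x)+\psi(Ax)$, Xu, Liu, Lin and Yang showed that ADMM with an adaptive penalty needs $\widetilde O(1/\epsilon^{1-\theta})$ iterations, where $\theta$ is the exponent of a local error bound. This exponent is usually unknown and can be arbitrarily small. We show that no error bound has to be assumed when the entries of $A\in\mathbb R^{m\times d}$ carry independent Gaussian noise of standard deviation $\sigma$. The functions are not perturbed: $f$ is any proper closed convex function and $\psi$ is any $\rho$-Lipschitz convex function. With probability $1-\delta$, provided that $\max\{\|A\|,\sigma\}\le a$ and some minimizer has norm at most $R$, linearized ADMM with restarts and a doubling penalty finds an $\epsilon$-optimal solution in
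$$O\Big(\frac{a\sqrt{md}}{\sigma\delta}\,\log^5\frac{2\rho aR}{\epsilon}\Big)$$
iterations. The functions enter this bound only through the logarithm. In contrast, a single penalty chosen from $(\rho,a,R,\epsilon)$ can need $\Omega(1/\sqrt\epsilon)$ iterations. The main step is a theorem on local sharpness: for fixed $f,\psi$ and almost every $A$, a problem that has a saddle point with a nonzero multiplier satisfies the error bound with $\theta=1/2$. We also give an explicit tail bound on the error bound constant.

## 1 Introduction

We study the structured convex problem
$$\min_{x\in\mathbb R^d}\ F(x)\triangleq f(x)+\psi(Ax),\tag{1}$$
where $f$ and $\psi$ are proper closed convex functions and $A\in\mathbb R^{m\times d}$. Any constraint set is absorbed into $f$. The alternating direction method of multipliers (ADMM) introduces the constraint $y=Ax$, a multiplier $\lambda$ and a penalty parameter $\beta>0$. Starting its cycle at the $y$-update, the linearized variant reads
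$$
\begin{aligned}
y_{\tau+1}&=\arg\min_y\ \psi(y)-\langle\lambda_\tau,y\rangle+\tfrac\beta2\|Ax_\tau-y\|^2,\\
\lambda_{\tau+1}&=\lambda_\tau+\beta(Ax_\tau-y_{\tau+1}),\\
x_{\tau+1}&=\arg\min_x\ f(x)+\langle\lambda_{\tau+1},Ax\rangle+\tfrac\beta2\|Ax-y_{\tau+1}\|^2+\tfrac12\|x-x_\tau\|_G^2 .
\end{aligned}\tag{2}
$$
We take $G=2\beta a^2I-\beta A^\top A$ with $a\ge\|A\|$. An iteration then costs two proximal mappings and products with $A$ and $A^\top$.

For Lipschitz $\psi$, the general complexity of (2) is $O(1/\epsilon)$. Xu et al. [1] asked how much an adaptive penalty can improve on this. Their method, LA-ADMM, doubles $\beta$ between stages. It needs $\widetilde O(1/\epsilon^{1-\theta})$ iterations under a local error bound with exponent $\theta$ and constant $c$.

This rate is polylogarithmic in $1/\epsilon$ only when $\theta=1$, and even then $c$ may be exponentially large. Moreover, $\theta$ must be determined separately for each pair $(f,\psi)$. The same paper leaves it open for one of its own examples.

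The only numerical datum in (1) is the matrix. This suggests asking what adaptive penalization achieves for *every* pair $(f,\psi)$ and *most* matrices near any given one. We answer this question in three steps.

1. **Matrix noise creates sharpness** (Theorem 1). Outside an event of small probability, a multiplier bounded away from zero forces quadratic growth of the primal objective. A primal solution bounded away from zero does the same for the dual.
2. **Primal and dual sharpness combine** (Proposition 3). On bounded domains, the two growth conditions imply an error bound for the optimality system, up to a logarithm.
3. **A doubling penalty covers all cases** (Theorem 4). For Lipschitz $\psi$, one penalty in the sequence suits the problem unless the multiplier is tiny. If it is tiny, the objective may have no sharpness at all. We show that the stagewise doubling of [1] nevertheless solves the problem in that case.

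The resulting complexity is polynomial in $m$, $d$, $a/\sigma$, $1/\delta$ and $\log(\rho aR/\epsilon)$. It requires no smoothness, strong convexity, polyhedrality or semi-algebraicity.

## 2 Related Work

Linear convergence of ADMM is usually derived from regularity of the optimality system [6]. For semidefinite programs, Kang, Jiang and Yang [7] prove local linear convergence under strict complementarity. Restarted primal-dual methods converge linearly under primal-dual error bounds [4, 5], and our Lemma 3 adapts that restart argument. These results leave an instance-dependent constant in the rate.

Generic regularity is classical when the *objective* is perturbed. Alexandrov's theorem, applied to the conjugate, gives quadratic growth for almost every linear tilt that has a minimizer (see [16]). Drusvyatskiy, Ioffe and Lewis [13] treat semi-algebraic composite problems with generic linear terms and offsets. Alizadeh, Haeberly and Overton [14] treat generic semidefinite programs. Matrix noise is different. Its effect on the optimality conditions depends on the unknown solution and can vanish, and the optimal value is neither convex nor concave in $A$.

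Our input model is the smoothed analysis of Spielman and Teng [8], which Blum and Dunagan [9] applied to the perceptron. The closest result is due to Anagnostides and Sandholm [10]. They prove polynomial smoothed complexity of several gradient methods for matrix games on simplices, perturbing only the payoff matrix. Their bounds have a single factor $\log(1/\epsilon)$, and their proof works with the support of the equilibrium. Theorem 4 has a higher power of the logarithm, but allows arbitrary convex $f$ and Lipschitz convex $\psi$. Xiong [11] analyzes restarted PDHG on random linear programs. Cortild and Cartis [12] study smoothed complexity under random quadratic perturbations of the objective.

Cutting-plane methods also depend polynomially on the dimension and on $\log(1/\epsilon)$, but use much heavier iterations. Our question concerns the iteration (2).

## 3 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. Let $g=\psi^*$. For $z=(x,\lambda)\in\operatorname{dom}f\times\operatorname{dom}g$, put
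$$L(x,\lambda)=f(x)+\langle\lambda,Ax\rangle-g(\lambda).$$
Then $F(x)=\sup_\lambda L(x,\lambda)$, and the dual function is $D(\lambda)=\inf_xL(x,\lambda)$. A *saddle point* is a pair $z_*=(x_*,\lambda_*)$ with $F(x_*)=D(\lambda_*)$, and this common value is denoted $F_*$. Saddle points are the zeros of the maximal monotone operator
$$T(z)=\big(\partial f(x)+A^\top\lambda,\ \partial g(\lambda)-Ax\big).$$

We use two standard facts [16].

- If both domains are bounded, then $T$ is surjective. Thus $L$ plus any linear function has a saddle point.
- If $\psi$ is $\rho$-Lipschitz, then $\operatorname{dom}g$ lies in the ball of radius $\rho$, and every minimizer of $F$ belongs to a saddle point.

**Assumption 1.** *The functions $f,\psi$ are proper, closed, convex and deterministic. The matrix is $A=\bar A+\sigma Z$, where $\bar A$ is deterministic, $\sigma>0$, and $Z$ has independent standard Gaussian entries.*

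**Definition 1** (Local error bound [1]). *$F$ satisfies a local error bound with exponent $\theta$ and constant $c$ on a sublevel set if $\operatorname{dist}(x,\arg\min F)\le c\,(F(x)-F_*)^\theta$ on that set.*

## 4 Local Sharpness under Matrix Noise

**Theorem 1.** *Suppose Assumption 1 holds, and let $R,\Lambda,\mu>0$. Consider the event that there exist a saddle point $(x_*,\lambda_*)$ and a point $x$ with*
$$\|x_*\|\le R,\qquad\|x\|\le R,\qquad\|\lambda_*\|\ge\Lambda,\qquad F(x)-F_*<\mu\|x-x_*\|^2 .$$
*Its probability is at most $C_0\sqrt{md}\,\mu R/(\sigma\Lambda)$, where $C_0=5\cdot10^4$.*

**Remark.** The proof moves the matrix along a rank-one line $A+tuv^\top$. Among saddle points with $\langle u,\lambda_*\rangle>0$, the ratio $\langle v,x_*\rangle/\langle u,\lambda_*\rangle$ is monotone in $t$. Each flat direction of $F$ forces this ratio to drop, and a bounded monotone quantity cannot drop often.

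Replacing $(f,g,A)$ by $(g,f,-A^\top)$ gives the same theorem for $-D$, with the roles of $x$ and $\lambda$ exchanged.

**Corollary 2.** *Fix proper closed convex $f,\psi$. For Lebesgue-almost every $A$, the following holds. If there is a saddle point with $\lambda_*\ne0$, then $F$ has a unique minimizer and satisfies a local error bound with $\theta=1/2$ on every sublevel set.*

The condition $\lambda_*\neq0$ cannot be dropped. For $\psi=0$ and $f(x)=\|x\|^p$ with $p>2$, the best exponent is $1/p$ for every $A$.

ADMM also updates the multiplier, so we need an error bound for $T$. The next result is deterministic.

**Proposition 3.** *Let $z_*$ be a saddle point. Suppose $\operatorname{dom}f$ and $\operatorname{dom}g$ lie within distance $\varrho>0$ of $x_*$ and $\lambda_*$, respectively. Suppose also that, for some $\mu>0$ and all $x,\lambda$,*
$$F(x)-F_*\ge\mu\|x-x_*\|^2,\qquad F_*-D(\lambda)\ge\mu\|\lambda-\lambda_*\|^2 .$$
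*Then, for every $z$, every $w\in T(z)$ and every integer $j\ge1$,*
$$\|z-z_*\|\le50j\,\max\{\|w\|/\mu,\ 2^{-j}\varrho\}.$$

**Remark.** For convex quadratic semidefinite programs, primal and dual second-order conditions are known to give a Lipschitz bound [6]. Proposition 3 loses a logarithm and needs no such structure.

## 5 Adaptive ADMM without a Sharpness Assumption

Algorithm 2 doubles the penalty at each stage and keeps two tracks. The first follows LA-ADMM [1]: it carries $x$ to the next stage and resets the multiplier. The second starts from zero at each stage and keeps both variables across restarts.

**Algorithm 1** $\mathrm{ADMM}(z_0,\beta,t)$

1. Run $t$ iterations of (2) from $z_0=(x_0,\lambda_0)$.
2. **Output** $\widehat z=(\widehat x,\widehat\lambda)=\frac1t\sum_{\tau=1}^t(x_\tau,\lambda_\tau)$.

**Algorithm 2** Two-track adaptive ADMM $(\rho,a,R,\epsilon,t)$

1. Set $K=\lceil\log_2(\rho aR/\epsilon)\rceil+16$ and $x^{(-1)}=0$.
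2. **For** $k=0,\dots,2K$, with $\beta_k=2^{k-K}\rho/(aR)$:
   - *Track 1.* Let $x^{(k)}$ be the primal part of $\mathrm{ADMM}((x^{(k-1)},0),\beta_k,t)$.
   - *Track 2.* Set $z=0$, and repeat $z\leftarrow\mathrm{ADMM}(z,\beta_k,t)$ a total of $K$ times.
3. **Output** the point with the smallest $F$ among the primal parts of all outputs of Algorithm 1.

**Theorem 4.** *Suppose Assumption 1 holds and $\psi$ is $\rho$-Lipschitz. Fix $R>0$, $a\ge\sigma$, $0<\epsilon\le\rho aR$ and $\delta\in(0,1)$. Let $\mathcal E$ be the event that $\|A\|\le a$ and $F$ has a minimizer of norm at most $R$. There is an absolute constant $C_1$ such that, if*
$$t\ge C_1\,\frac{a\sqrt{md}}{\sigma\delta}\,K^3,$$
*then the probability that $\mathcal E$ holds and Algorithm 2 fails to return an $\epsilon$-optimal point is at most $\delta$. For the smallest such $t$, the total number of iterations is*
$$(2K+1)(K+1)\,t=O\big(a\sqrt{md}\,K^5/(\sigma\delta)\big).$$

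**Remark.** The choice $a=\|\bar A\|+\sigma(\sqrt m+\sqrt d+\sqrt{2\ln(1/\delta)})$ ensures $\|A\|\le a$ with probability at least $1-\delta$. Crude values of $R$ and $\rho$ suffice, since they affect the bound only through $K$. We have not optimized the absolute constants.

Doubling $t$ removes the need to know $\sigma$ and gives a bound in expectation.

**Corollary 5.** *In the setting of Theorem 4, run Algorithm 2 with $t=1,2,4,\dots$. Let $\mathcal T$ be the number of iterations until an $\epsilon$-optimal point has been returned. Then*
$$\mathrm E[\mathcal T\,\mathbf 1_{\mathcal E}]=O\big(a\sqrt{md}\,K^6/\sigma\big).$$

No single penalty computed from the same inputs has a comparable guarantee.

**Proposition 6.** *Let $m=d=\rho=a=R=1$ and $0<\epsilon<1/4$. Consider calls to Algorithm 1 with one penalty $\beta$. Each call starts from zero or from an earlier output, possibly with its multiplier reset to zero. For every $\beta$ there is a pair $(f,\psi)$, with $\operatorname{dom}f=[0,1]$ and $\psi$ being $1$-Lipschitz, on which an $\epsilon$-optimal output requires at least $(24\epsilon)^{-1/2}$ iterations for every $A\in[1/2,1]$.*

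This proposition does not address a penalty tuned to the particular $f$ and $\psi$.

## 6 Applications

**Conic programming.** Consider $\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal C\}$ for any closed convex cone $\mathcal C$. This includes linear and semidefinite programs. Let $f$ be the cost plus the indicator of $\mathcal C$, and let $\psi(y)=\rho\|y-b\|$.

Suppose there is a primal-dual solution with $\|x_*\|\le R$ and $\|\lambda_*\|\le\rho/2$. Then an $\epsilon$-minimizer of $F$ has cost at most $\epsilon$ above the optimum and satisfies $\|Ax-b\|\le2\epsilon/\rho$. Theorem 4 therefore gives polynomial smoothed complexity with $b$, $c$ and $\mathcal C$ fixed adversarially.

**Robust regression.** Let $\psi(y)=\|y-b\|_1$ with $b\ne0$ and $m>d$. Almost surely $b\notin\operatorname{range}A$, so every optimal multiplier has norm at least $1$. Corollary 2 then gives $\theta=1/2$ almost surely whenever a minimizer exists, for any fixed closed convex regularizer. This includes the nuclear norm.

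Xu et al. [1] leave open the exponent for nuclear-norm regularization with the loss $\|AX-C\|_1$. Our result applies when the whole measurement operator is perturbed. It does not settle the structured operator $X\mapsto AX$.

**Stochastic optimization.** Suppose $\operatorname{dom}f$ lies in the ball of radius $R$. By Theorem 1, with probability at least $1-\delta$, a problem with $\|\lambda_*\|\ge\Lambda$ satisfies the error bound with
$$\theta=\tfrac12,\qquad c^2=\frac{C_0\sqrt{md}\,R}{\sigma\delta\Lambda}.$$
Under the Lipschitz and bounded-subgradient assumptions of [1], its Theorem 4 gives LA-SADMM the complexity $\widetilde O(1/\epsilon^{2(1-\theta)})$. For these problems that is $\widetilde O(1/\epsilon)$, compared with the general bound $O(1/\epsilon^2)$.

## 7 Conclusion

For Lipschitz $\psi$, Gaussian noise in the matrix alone lets ADMM with restarts and an adaptive penalty solve (1) in a number of iterations that is polylogarithmic in $1/\epsilon$. No sharpness parameter is assumed or estimated. Our proof uses dense rank-one directions, so perturbations that preserve sparsity or Kronecker structure remain open.

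# Supplementary Materials

## 1 Proof of Theorem 1 and Corollary 2

We first prove a deterministic estimate on a line of matrices.

**Lemma 1.** *Fix $A_0$, $u\in\mathbb R^m$ and $v\in\mathbb R^d$. Write $L_t$, $F_t$, $F_{t,*}$ for the objects associated with $A_0+tuv^\top$. Let $E$ be the set of $t\in\mathbb R$ for which there exist a saddle point $(x_*,\lambda_*)$ of $L_t$ and a point $x$ such that the numbers*
$$\xi=\langle u,\lambda_*\rangle,\qquad s=\langle v,x_*\rangle,\qquad\Delta=\langle v,x_*-x\rangle$$
*satisfy*
$$\Lambda\le\xi\le4\Lambda,\qquad|s|\le2R,\qquad0<\Delta\le4R,\qquad F_t(x)-F_{t,*}\le\mu\Delta^2 .\tag{3}$$
*Then $E$ has outer Lebesgue measure at most $720\mu R/\Lambda$.*

*Proof.* Choose witnesses for each $t\in E$, and set $h_t=2\mu\Delta/\Lambda\le8\mu R/\Lambda$. Take $t<t'$ in $E$, and mark the witnesses for $t'$ by primes. The saddle inequalities give
$$
\begin{aligned}
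F_{t',*}&\le L_{t'}(x,\lambda_*')=L_t(x,\lambda_*')+(t'-t)\xi'(s-\Delta)\le F_{t,*}+\mu\Delta^2+(t'-t)\xi'(s-\Delta),\\
F_{t',*}&\ge L_{t'}(x_*',\lambda_*)=L_t(x_*',\lambda_*)+(t'-t)\xi s'\ge F_{t,*}+(t'-t)\xi s'.
\end{aligned}
$$
Hence
$$\xi's-\xi s'\ge\xi'\Delta-\frac{\mu\Delta^2}{t'-t}.$$
If $t'-t\ge h_t$, the last fraction is at most $\Lambda\Delta/2\le\xi'\Delta/2$. Dividing by $\xi\xi'$ then yields
$$\frac s\xi-\frac{s'}{\xi'}\ge\frac{\Delta}{2\xi}\ge\frac{h_t}{16\mu}.\tag{4}$$

Now let $t_1<\dots<t_n$ be points of $E$ whose intervals $[t_i-h_{t_i},t_i+h_{t_i}]$ are disjoint. Inequality (4) applies to consecutive points, and all ratios $s/\xi$ lie in $[-2R/\Lambda,2R/\Lambda]$. Thus $\sum_{i<n}h_{t_i}\le64\mu R/\Lambda$, and so $\sum_{i\le n}h_{t_i}\le72\mu R/\Lambda$.

By the Vitali covering lemma, $E$ is covered by the fivefold enlargements of a countable disjoint family of these intervals. The enlargements have total length at most $720\mu R/\Lambda$. $\square$

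*Proof of Theorem 1.* The events below are projections of Borel sets, so they are Lebesgue measurable. Let $\mathcal B$ be the event of the theorem with the extra requirement $\|\lambda_*\|\le2\Lambda$. Let $u,v$ be standard Gaussian vectors, independent of each other and of $A$. Let $\mathcal B'$ be the event that the problem with matrix $A$ has witnesses satisfying (3) for these $u,v$.

Fix $A\in\mathcal B$ and its witnesses, and note that $x\ne x_*$. Then (3) holds whenever
$$1\le\frac{\langle u,\lambda_*\rangle}{\|\lambda_*\|}\le2,\qquad1\le\frac{\langle v,x_*-x\rangle}{\|x_*-x\|}\le2,\qquad|\langle v,x_*\rangle|\le2R .$$
These conditions hold together with probability at least $0.135\,(0.135-0.046)>1/84$. Therefore $\Pr(\mathcal B)\le84\Pr(\mathcal B')$.

Next write $A=A_0+tuv^\top$, with $A_0$ orthogonal to $uv^\top$ in the Frobenius inner product. Given $(u,v,A_0)$, the scalar $t$ is Gaussian with standard deviation $\sigma/(\|u\|\|v\|)$. By Lemma 1,
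$$\Pr(\mathcal B')\le\frac{720\mu R}{\Lambda}\cdot\frac{\mathrm E\,\|u\|\|v\|}{\sigma\sqrt{2\pi}}\le\frac{720\sqrt{md}\,\mu R}{\sqrt{2\pi}\,\sigma\Lambda}.$$
Thus $\Pr(\mathcal B)\le\frac12C_0\sqrt{md}\,\mu R/(\sigma\Lambda)$. Summing this bound over $\Lambda,2\Lambda,4\Lambda,\dots$ proves the theorem. $\square$

*Proof of Corollary 2.* Fix an integer $n\ge1$, and take $R=n$ and $\Lambda=1/n$. By Theorem 1, the matrices for which its event occurs for every $\mu>0$ form a Gaussian null set, and hence a Lebesgue null set.

Outside the union of these sets over $n$, a saddle point with $\lambda_*\ne0$ gives quadratic growth about $x_*$ on every ball. So the minimizer is unique. The sublevel sets of the closed convex function $F$ are then bounded, and the error bound follows. $\square$

## 2 Proof of Proposition 3

Define
$$W(p,q)=\min_x\max_\lambda\ \big\{L(x,\lambda)-F_*-\langle p,x-x_*\rangle+\langle q,\lambda-\lambda_*\rangle\big\}.$$
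A saddle point exists because the domains are bounded. Hence $W$ is concave in $p$ and convex in $q$. Also $|W(p,q)|\le\varrho(\|p\|+\|q\|)$.

Let $\|p\|,\|q\|\le r$, and put $e=r^2/(4\mu)$. The growth conditions give
$$-e\le W(p,0)\le0\le W(0,q)\le e .$$
By convexity and concavity,
$$W(p,q)+W(p,-q)\ge-2e,\qquad W(p,q)+W(-p,q)\le2e .\tag{5}$$
The sum of the four values $W(\pm p,\pm q)$ therefore lies in $[-4e,4e]$. Combining this with (5), applied at $-p$ and at $-q$ respectively, gives
$$W(p,q)+W(p,-q)\le6e,\qquad W(p,q)+W(-p,q)\ge-6e .\tag{6}$$

Convexity and $W(p,0)\le0$ give $W(p,\pm q/2)\le\frac12W(p,\pm q)$. Together with (5) and (6), this yields
$$\tfrac12W(p,q)\ge W(p,q/2)\ge-W(p,-q/2)-2e\ge-\tfrac12W(p,-q)-2e\ge\tfrac12W(p,q)-5e .$$
The symmetric argument gives $0\le W(p/2,q)-\frac12W(p,q)\le5e$. Apply this with $q/2$ in place of $q$ and combine the two estimates:
$$\big|W(p/2,q/2)-\tfrac14W(p,q)\big|\le5e .$$

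We now sum over dyadic scales, as in Zygmund's classical argument [15]. Let
$$M(r)=r^{-2}\sup\{|W(p,q)|:\|p\|,\|q\|\le r\}.$$
We have shown that $M(r/2)\le M(r)+5/\mu$. Also $M(r)\le2/\mu$ for $r\ge\mu\varrho$. Consequently
$$M(r)\le(2+5j)/\mu\le7j/\mu\qquad\text{for all }r\ge2^{-j}\mu\varrho .$$

Finally, let $w=(p,q)\in T(x,\lambda)$ and $r=\max\{\|w\|,2^{-j}\mu\varrho\}$. The pair $(x,\lambda)$ is a saddle point in the definition of $W(p,q)$. So, for all $p',q'$,
$$\langle p'-p,x-x_*\rangle\le W(p,q)-W(p',q),\qquad\langle q'-q,\lambda-\lambda_*\rangle\le W(p,q')-W(p,q).$$
Maximize the left sides over $\|p'-p\|\le r$ and $\|q'-q\|\le r$. Both $\|x-x_*\|$ and $\|\lambda-\lambda_*\|$ are then at most
$$r\big(M(r)+4M(2r)\big)\le35jr/\mu .$$
Since $35\sqrt2<50$, the claim follows. $\square$

## 3 Proof of Theorem 4

Rescale $x$ by $R$, $y$ by $aR$, $\lambda$ by $\rho$, $A$ by $a$, and the objective by $\rho aR$. This preserves (2) and replaces $(\beta,\sigma,\epsilon)$ by $(\beta aR/\rho,\ \sigma/a,\ \epsilon/(\rho aR))$. We may therefore assume
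$$\rho=a=R=1,\qquad\sigma\le1,\qquad\beta_k=2^{k-K},\qquad2^{-K}\le2^{-16}\epsilon,\qquad K\ge16 .$$
Write $\|z\|_\beta^2=\beta\|x\|^2+\|\lambda\|^2/\beta$. We need two lemmas, both for $\|A\|\le1$. The first is the standard ergodic estimate [2, 3].

**Lemma 2.** *For all $z=(x,\lambda)\in\operatorname{dom}f\times\operatorname{dom}g$ and $n\ge1$, the iterates of (2) satisfy*
$$\sum_{\tau=1}^n\big[L(x_\tau,\lambda)-L(x,\lambda_\tau)\big]+\tfrac16\|z_n-z\|_\beta^2\le\tfrac32\|z_0-z\|_\beta^2 .\tag{7}$$
*In particular, for any saddle point $z_*$, the output of Algorithm 1 satisfies*
$$L(\widehat x,\lambda)-L(x,\widehat\lambda)\le\frac{3}{2t}\|z_0-z\|_\beta^2,\qquad\|\widehat z-z_*\|_\beta\le3\|z_0-z_*\|_\beta .\tag{8}$$

*Proof.* The optimality conditions of (2) say that $H(z_{\tau-1}-z_\tau)\in T(z_\tau)$, where
$$H=\begin{pmatrix}2\beta I&A^\top\\A&\beta^{-1}I\end{pmatrix},\qquad\tfrac13\|z\|_\beta^2\le\|z\|_H^2\le3\|z\|_\beta^2 .$$
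By the subgradient inequalities,
$$L(x_\tau,\lambda)-L(x,\lambda_\tau)\le\langle H(z_{\tau-1}-z_\tau),z_\tau-z\rangle\le\tfrac12\|z_{\tau-1}-z\|_H^2-\tfrac12\|z_\tau-z\|_H^2 .$$
Summing gives (7). Jensen's inequality gives (8), using for its second part that the summands are nonnegative when $z=z_*$. $\square$

For $r,\ell>0$, the *$(r,\ell)$-truncation* is the saddle problem in which $f$ is restricted to $\|x\|\le11r$ and $g$ is restricted to $\|\lambda\|\le11\ell$. Denote its primal function, dual function and operator by $F^\circ$, $D^\circ$ and $T^\circ$. A saddle point of $L$ inside these balls remains a saddle point, with the same value.

With $\beta=\ell/r$, consider the two conditions
$$F^\circ(x)-F_*\ge\mu\beta\|x-x_*\|^2\quad\text{for all }x,\tag{9}$$
$$F_*-D^\circ(\lambda)\ge(\mu/\beta)\|\lambda-\lambda_*\|^2\quad\text{for all }\lambda.\tag{10}$$

**Lemma 3.** *Let $z_*$ be a saddle point with $\|x_*\|\le2r$ and $\|\lambda_*\|\le2\ell$ that satisfies (9) and (10). Put $\omega=\sqrt{r\ell}$ and $N=\|z_0-z_*\|_\beta$. If $N\le3\omega$ and $t\ge3800K/\mu$, then*
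$$\|\widehat z-z_*\|_\beta\le\max\{N/2,\ 2^{-K}\omega\}.$$

*Proof.* Use the coordinates $(\sqrt\beta\,x,\lambda/\sqrt\beta)$. They leave the bilinear term unchanged and make $\|\cdot\|_\beta$ Euclidean. Both truncation radii become $11\omega$. Proposition 3, with $\varrho=13\omega$ and $j=2K$, gives
$$\|z-z_*\|\le\max\{\kappa\|w\|,\eta\}\quad\text{for }w\in T^\circ(z),\qquad\kappa=\frac{100K}\mu,\quad\eta=1300K\,4^{-K}\omega .$$
Since $K\ge16$, we have $2\eta\le2^{-K}\omega$. By (8), $\|\widehat z-z_*\|\le9\omega$, so $\widehat z$ lies in the truncated domain.

Let $z=(I+\kappa T^\circ)^{-1}\widehat z$ and $h=\|\widehat z-z\|$. Then $(\widehat z-z)/\kappa\in T^\circ(z)$, so $\|z-z_*\|\le\max\{h,\eta\}$. If $h\le\eta$, then $\|\widehat z-z_*\|\le2\eta$ and we are done.

Otherwise, the subgradient inequalities at $z$ and (8) give
$$\frac{h^2}\kappa\le L(\widehat x,\lambda)-L(x,\widehat\lambda)\le\frac3{2t}(N+h)^2 .$$
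As $t\ge38\kappa$, this implies $h\le(N+h)/5$. Hence $\|\widehat z-z_*\|\le2h\le N/2$. $\square$

*Proof of Theorem 4.* Set
$$\mu=\frac{\sigma\delta}{55\,C_0K^2\sqrt{md}}\le1,\qquad C_1=3800\cdot55\,C_0,$$
so that $t\ge3800K/\mu$.

Consider the $K(2K+1)$ pairs with $r\in\{2^{-1},\dots,2^{-K}\}$ and $\ell=\beta_kr$ for $0\le k\le2K$. Discard those for which a truncated function is improper. This condition does not depend on $A$. Apply Theorem 1 and its dual form to each remaining truncation. Each application fails with probability at most $11C_0\sqrt{md}\,\mu/\sigma$.

By the union bound, the following holds with probability at least $1-\delta$, for every such pair and every saddle point inside its truncation:

- if $\|\lambda_*\|\ge\ell$, then (9) holds;
- if $\|x_*\|\ge r$, then (10) holds.

Assume this event and $\mathcal E$. Fix a saddle point with $\|x_*\|\le1$ and $\|\lambda_*\|\le1$.

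For any call started at $(x_0,0)$, taking the supremum over $\lambda\in\operatorname{dom}g$ in (8) gives
$$F(\widehat x)\le F(x)+\frac3{2t}\Big(\beta\|x-x_0\|^2+\frac1\beta\Big)\qquad\text{for all }x.\tag{11}$$

**Case 1: $\|x_*\|\le2^{-K}$.** Apply (11), with $x=x_*$, to the first call of Track 2 at $\beta=2^K$. Its error is at most $3\cdot2^{-K}\le\epsilon$.

In the remaining cases, choose $r\in\{2^{-1},\dots,2^{-K}\}$ with $r\le\|x_*\|\le2r$.

**Case 2: $\|\lambda_*\|\ge2^{-K}r$.** Choose a power of two $\ell$ with $\ell\le\|\lambda_*\|<2\ell$. Then $\beta=\ell/r$ is one of the $\beta_k$, and both (9) and (10) hold.

Track 2 at this penalty starts at distance $\|z_*\|_\beta\le3\omega$, where $\omega=\sqrt{r\ell}\le1$. By Lemma 3 and induction, its distance after $i\le K$ calls is at most $3\cdot2^{-i}\omega$. For the last call, this bound and (8) give
$$\|\widehat x-x_*\|\le3\cdot2^{-K}r,\qquad L(\widehat x,\lambda_*)-F_*\le\tfrac32\big(6\cdot2^{-K}\omega\big)^2 .$$
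Moreover,
$$F(\widehat x)-L(\widehat x,\lambda_*)=\psi(A\widehat x)-\psi(Ax_*)-\langle\lambda_*,A(\widehat x-x_*)\rangle\le2\|\widehat x-x_*\| .$$
Hence $F(\widehat x)-F_*\le7\cdot2^{-K}\le\epsilon$.

**Case 3: $\|\lambda_*\|<\ell$, where now $\ell=2^{-K}r=\beta_0r$.** Only (10) is available, and we analyze Track 1. Put $\omega^2=r\ell\le2^{-K}$ and $s=\mu r$.

*Step 1: every small offset can be absorbed cheaply.* The function $\widetilde D(\lambda)=\min_{\|x\|\le11r}L(x,\lambda)$, extended by $-\infty$ outside $\operatorname{dom}g$, is concave. It equals $D^\circ$ on $\|\lambda\|\le11\ell$, and it attains its maximum $F_*$ at $\lambda_*$.

By (10), $\widetilde D(\lambda)\le F_*-s\ell$ when $\|\lambda-\lambda_*\|=\ell$. Concavity extends this to
$$\widetilde D(\lambda)\le F_*-s\|\lambda-\lambda_*\|\qquad\text{when }\|\lambda-\lambda_*\|\ge\ell .$$
For each $w$ with $\|w\|=s$, minimax equality therefore provides a point $x_w$ with $\|x_w\|\le11r$ and
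$$f(x_w)+\psi(Ax_w+w)=\sup_\lambda\big\{\widetilde D(\lambda)+\langle\lambda,w\rangle\big\}\le F_*+2\ell s .\tag{12}$$

*Step 2: the induction hypothesis.* Let $e_k=12k\omega^2/t$. We show that for $k=0,\dots,2K$ there is a point $\bar x_k$ with
$$F(\bar x_k)\le F_*+e_k,\qquad\|\bar x_k-x^{(k-1)}\|\le2^{1-k/2}r .\tag{13}$$
The second inequality is equivalent to $\beta_k\|\bar x_k-x^{(k-1)}\|^2\le4\omega^2$. For $k=0$, take $\bar x_0=x_*$. Suppose now that (13) holds for all indices up to some $k<2K$.

*Step 3: the iterates stay at scale $r$.* Apply (7) to stage $k$ with $z=(\bar x_k,\lambda_*)$. Each summand is at least $-e_k$, and $\|\lambda_*\|^2/\beta_k\le\omega^2$. So every inner iterate satisfies
$$\beta_k\|x_\tau-\bar x_k\|^2\le45\omega^2+6te_k=(45+72k)\omega^2 .$$
Since $\sqrt{45+72k}\le7+6k$, averaging gives $\|x^{(k)}-x^{(k-1)}\|\le(9+6k)2^{-k/2}r$. The same estimate holds at the earlier stages. Summing,
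$$\|x^{(k)}\|\le r\sum_{i\ge0}(9+6i)2^{-i/2}\le81r .\tag{14}$$

*Step 4: the larger penalty reduces the residual.* Let $\Lambda_k=2^{1+k/2}\ell$, so that $\Lambda_k^2/\beta_k=4\omega^2$. Use (8) with $x=\bar x_k$ and maximize over $\|\lambda\|\le\Lambda_k$:
$$\max_{\|\lambda\|\le\Lambda_k}L(x^{(k)},\lambda)\le F_*+e_k+\frac{12\omega^2}t=F_*+e_{k+1}.$$
Because $\lambda_*\in\operatorname{dom}g$ and $\|\lambda_*\|<\Lambda_k$, Fenchel duality holds with attainment. It gives a residual vector $\zeta$ with
$$f(x^{(k)})+\psi(Ax^{(k)}-\zeta)+\Lambda_k\|\zeta\|\le F_*+e_{k+1}.\tag{15}$$
The first two terms sum to at least $L(x^{(k)},\lambda_*)-\langle\lambda_*,\zeta\rangle\ge F_*-\ell\|\zeta\|$. Since $\Lambda_k\ge2\ell$,
$$\|\zeta\|\le\frac{2e_{k+1}}{\Lambda_k}=\frac{12(k+1)}t\,2^{-k/2}r .\tag{16}$$

*Step 5: cancelling the residual.* If $\zeta=0$, take $\bar x_{k+1}=x^{(k)}$. Otherwise put
$$w=\frac{s\zeta}{\|\zeta\|},\qquad\alpha=\frac{\|\zeta\|}{s+\|\zeta\|},\qquad\bar x_{k+1}=(1-\alpha)x^{(k)}+\alpha x_w .$$
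Since $\alpha w=(1-\alpha)\zeta$, we have
$$A\bar x_{k+1}=(1-\alpha)(Ax^{(k)}-\zeta)+\alpha(Ax_w+w).$$
Convexity, (12) and (15) then yield
$$F(\bar x_{k+1})-F_*\le(1-\alpha)\big(e_{k+1}-(\Lambda_k-2\ell)\|\zeta\|\big)\le e_{k+1}.$$
By (14), (16), $k+1\le2K$ and $t\mu\ge3800K$,
$$\|\bar x_{k+1}-x^{(k)}\|\le\frac{\|\zeta\|}s\cdot92r\le\frac{1104(k+1)}{t\mu}\,2^{-k/2}r\le2^{1-(k+1)/2}r .$$
This completes the induction.

Finally, apply (11) to stage $2K$ with $x=\bar x_{2K}$ and $\beta=2^K$:
$$F(x^{(2K)})-F_*\le\frac{24K\omega^2}t+\frac3{2t}\big(4\omega^2+2^{-K}\big)\le2^{-K}\le\epsilon .$$
In each of the three cases some call returns an $\epsilon$-optimal point, and Algorithm 2 outputs a point at least as good. $\square$

## 4 Proof of Corollary 5

Keep the normalization above, and let $t_*$ be the first successful power of two. On $\mathcal E$, inequality (11) with $\beta=1$ gives error at most $3/t$. Hence $t_*\le2^K$.

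With $B=C_1\sqrt{md}\,K^3/\sigma$, Theorem 4 gives $\Pr(\mathcal E,\ t_*>2^i)\le2^{-i}B$. Therefore
$$\mathrm E[t_*\mathbf 1_{\mathcal E}]\le1+\sum_{i=0}^{K-1}2^i\Pr(\mathcal E,\ t_*>2^i)\le1+KB .$$
The claim follows from $\mathcal T\le2(2K+1)(K+1)\,t_*$. $\square$

## 5 Proof of Proposition 6

With $a=1$, the $x$-update in (2) minimizes $f(x)+(2\lambda_{\tau+1}-\lambda_\tau)Ax+\beta(x-x_\tau)^2$. We use two instances with $\operatorname{dom}f=[0,1]$.

First take $f(x)=-2\epsilon x$ and $\psi=0$. The multiplier stays zero, and each iteration increases $x$ by at most $\epsilon/\beta$. Averaging does not increase the largest value reached. An $\epsilon$-optimal point has $x\ge1/2$, so at least $\beta/(2\epsilon)$ iterations are needed.

Next take $f(x)=x/4$ and $\psi(y)=|y-1|$. While $x=0$, each iteration changes $\lambda$ by at most $\beta$. Averaging and resetting do not increase the largest $|\lambda|$ reached. Thus $x$ stays zero through iteration $n$ whenever $3n\beta\le1/4$. Since $F(0)-F_*=A-1/4>\epsilon$, more than $1/(12\beta)$ iterations are needed.

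The product of the two lower bounds is $1/(24\epsilon)$, so one of them is at least $(24\epsilon)^{-1/2}$. $\square$
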